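# The concave hull law for the growth rate of long coupled LDPC chains, below the typical weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassani, Macris and Mori conjectured that the growth rate of a randomly coupled regular LDPC chain tends to the concave hull of the underlying growth rate, as first the chain length and then the coupling window tend to infinity. We prove this at relative Hamming weights strictly between 0 and 1/2, for weights divisible by a fixed integer. The limit of large windows turns out to be unnecessary: a long chain attains the concave hull at every fixed window. The law holds below the peak of the spectrum for typical codes of every unpunctured binary multi-edge-type ensemble with bounded degrees and positive rate, and for all delay distributions within the window. The hull is given by the replica formula. We also prove the companion conjecture that the iterative field threshold tends to the Maxwell value, for variable degrees at least three and nonnegative messages. The main tool is an interpolation that needs no convexity, because its errors telescope along the chain.

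## I. Introduction

Convolutional low-density parity-check (LDPC) codes go back to Felström and Zigangirov [2]. They are obtained by coupling copies of a block ensemble along a chain, and their iterative decoding threshold approaches the optimal threshold of the block ensemble [3].

Hassani, Macris and Mori [1] found numerically a counterpart of this effect in the weight spectrum. The growth rate of a regular LDPC ensemble is in general not concave, but that of the coupled chain is close to its concave hull. They conjectured that the hull is reached when the length $L$ and then the window $w$ tend to infinity. They also conjectured that the field at which the replica equations bifurcate tends to the Maxwell value. Their guide was the Curie–Weiss chain [4], a relative of the Lebowitz–Penrose limit [5].

The conjecture concerns typical codes. Average spectra are well understood for block ensembles [6], [7] and can be computed for protograph chains [8]. For typical codes there is the replica prediction of [9], and there are partial results based on correlation inequalities [10], on second moments under conditions to be checked numerically [11], and on a Bethe lower bound [12]. The known comparisons between coupled and uncoupled free energies [13], [14] give a sign to each interpolation step by convexity. For codes, the comparison in [14] concerns conditional entropy and requires even check degrees.

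In this contribution we prove both conjectures, in the ranges stated in Sec. II-C, and show that the first is a general law for sparse binary linear codes. It holds at every fixed window, for irregular and generalized ensembles, and for protograph chains. The proof has three parts.

1. In Sec. III we pin one end of the chain and leave the other free. The cavity distributions are then monotone along the chain, so the total interpolation error is a boundary term. This is the main new idea.
2. In Sec. IV we compute the free energy for large windows, adapting the shift argument of [15], [16] and the comparison of free and pinned boundaries used in [17]. As in [14], the answer is then transferred back to the block ensemble.
3. In Sec. V we pass from the free energy to the number of codewords of one exact weight, using Delsarte's bound and a theorem on sumsets.

Sec. VI treats regular ensembles and the threshold.

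## II. Models and Results

### A. Notations and preliminaries

For a binary linear code $\mathcal C$ of length $N$, let $A_{\mathcal C}(W)$ be the number of codewords of Hamming weight $W$. As in [1] we set $\omega=1-2W/N$, so that $\omega=1$ is the zero word. The growth rate is $N^{-1}\ln A_{\mathcal C}(W)$, and the free energy is

$$f_{\mathcal C}(h)=\frac1N\ln\sum_{x\in\mathcal C}e^{-2h|x|},\qquad h\ge0. \tag{1}$$

*The base ensemble.* Fix a finite set of edge types and finitely many kinds of nodes. Each node has finitely many sockets, and each socket has a type.

- A variable node holds one or more code bits. Each of its sockets carries a fixed linear function of these bits.
- A check node requires the values on its sockets to lie in a fixed linear code.

There are $n$ code bits in total, none of them punctured, and $\rho_an+o(n)$ nodes of kind $a$. Both sides have $M_e=\kappa_en+o(n)$ sockets of type $e$, where $\kappa_e>0$. Put $\kappa=\sum_e\kappa_e$. The base code $\mathcal B$ is obtained by matching the sockets of each type uniformly at random. This covers regular, irregular, protograph and doubly generalized LDPC ensembles.

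Constants $C$ and $O(\cdot)$ depend only on the base ensemble. "With high probability" and $o(1)$ refer to $n\to\infty$ with all other parameters fixed.

*The replica functional.* Write $\sigma_s=(-1)^{x_s}$, where $x_s$ is the value on socket $s$. For a node $a$ with incoming messages $y_s\in[0,1]$, let

$$Z_a(y)=\sum_x e^{-2h|x|}\prod_s(1+y_s\sigma_s).$$

For a variable node the sum runs over its bits. For a check node it runs over its code, and the factor $e^{-2h|x|}$ is omitted. The outgoing message on $s$ is the mean of $\sigma_s$ under these weights, computed with $y_s=0$.

Let $\pi=(\pi^e)$ and $\hat\pi=(\hat\pi^e)$ be vectors of probability laws on $[0,1]$. Feed the variable nodes with independent messages, of law $\hat\pi^e$ on sockets of type $e$, and define:

- $V_h(\hat\pi)=\sum_a\rho_a\mathbb E\ln Z_a$, the sum being over variable kinds;
- $(T_h\hat\pi)^e$, the law of the outgoing message on a random socket of type $e$;
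- $u_h(\hat\pi)=-\frac12\partial_hV_h(\hat\pi)$, the mean Hamming weight per bit.

Define $\widehat V(\pi)$ and $\widehat T\pi$ in the same way for the check nodes. Set

$$B(\pi,\hat\pi)=\sum_e\kappa_e\iint\ln(1+zy)\,\pi^e(dz)\,\hat\pi^e(dy),$$

$$\Phi_h(\pi,\hat\pi)=V_h(\hat\pi)+\widehat V(\pi)-B(\pi,\hat\pi)-\kappa\ln2 .$$

All these maps are weakly continuous, because $Z_a\ge1$. A *fixed point* is a pair with $\pi=T_h\hat\pi$ and $\hat\pi=\widehat T\pi$. Define

$$\phi(h)=\max_{\text{fixed points}}\Phi_h,\qquad \widehat G(\omega)=\inf_{h\ge0}\,[\phi(h)+h(1-\omega)],\qquad \omega_0=1+\phi'(0+). \tag{2}$$

We shall see that $\phi$ is convex and that $\phi(0)/\ln2$ is the limiting rate of $\mathcal B$. We say that the ensemble has *positive rate* if $\phi(0)>0$; a positive design rate suffices. The point $\omega_0$ is the largest maximizer of $\widehat G$, so $\omega>\omega_0$ means a weight below the peak of the spectrum.

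For the $(l,r)$-regular ensemble, Gallager's average growth rate [6] is

$$G(\omega)=-(l-1)H_2(\delta)+\inf_{x>0}\Big[\frac lr\ln p(x)-l\delta\ln x\Big]. \tag{3}$$

Here $\delta=(1-\omega)/2$, $p(x)=\frac12[(1+x)^r+(1-x)^r]$, and $H_2$ is the binary entropy in nats.

### B. The coupled ensembles

Fix a window $w\ge1$ and, for each type $e$, a *delay law* $\nu_e$ on $\{0,\dots,w-1\}$. Place a copy of the nodes at each position $i\in\mathbb Z$.

At each position and on each side, put the sockets of type $e$ in an independent uniformly random order. Cut them into $w$ consecutive groups, the $k$-th of size $\nu_e(k)M_e+o(n)$, with the same sizes everywhere. Join group $k$ of the variable side at $i$, in order, to group $k$ of the check side at $i+k$.

The chain $\mathcal C_L$ consists of the words that vanish outside positions $1,\dots,L$ and satisfy all checks. Its length is $N=nL$. The coupling is *uniform* if $\nu_e(k)=1/w$ for all $e,k$. The two ensembles of [1], where the number of positions is written $2L+1$, are special cases.

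*The $(l,r,w,L)$ ensemble* is the uniform coupling of the regular ensemble. The version in [3] fixes the number of nodes with each delay pattern. This changes $o(n)$ edges, which affects none of our proofs.

*The $(l,r,L)$ ensemble* has $l$ edge types. A variable node has one socket of each type, a check node has $r/l$, and type $k$ always has delay $k$.

For uniform coupling the replica equations are

$$\alpha_j=\frac1w\sum_{k=0}^{w-1}\pi_{j-k},\qquad \hat\pi_j=\widehat T\alpha_j,\qquad \beta_i=\frac1w\sum_{k=0}^{w-1}\hat\pi_{i+k},\qquad \pi_i=T_h\beta_i. \tag{4}$$

Let $\mathbf 0$ and $\mathbf 1$ denote the vectors of point masses at $0$ and at $1$. For $\mathcal C_L$, the last equation in (4) is imposed for $1\le i\le L$, and $\pi_i=\mathbf 1$ elsewhere. The *trivial* solution is $\pi_i\equiv\mathbf 1$. Let $h_{\rm it}^{(w,L)}$ be the supremum of the fields $h\ge0$ at which there is a nontrivial solution with laws on $[0,1]$, and let it be $0$ if there is no such field.

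### C. Main result: concavity of the growth rate at every window

**Theorem 1.** *Consider a base ensemble of positive rate.*

*(a) The concave hull of the growth rate of $\mathcal B$ converges in probability to $\widehat G(\omega)$ at every $\omega\in(\omega_0,1]$.*

*(b) There is an integer $D$, and for each $\varepsilon>0$ a number $K$, with the following property. For every $w$, all delay laws and every $L\ge Kw$, with high probability*

$$\Big|\frac1N\ln A_{\mathcal C_L}(W)-\widehat G(\omega)\Big|\le\varepsilon \tag{5}$$

*simultaneously for all multiples $W$ of $D$ with $\omega=1-2W/N\in[\omega_0+\varepsilon,1-\varepsilon]$.*

Some divisibility condition is necessary. For example, all weights are even in a regular code with $l$ odd. We do not determine the least possible $D$.

**Corollary 2.** *Let $2\le l<r$. Consider the $(l,r,w,L)$ ensemble with any fixed $w$, or the $(l,r,L)$ ensemble when $l$ divides $r$. Then $\omega_0=0$, and $\widehat G$ is the concave hull of $G$ on $[0,1]$. Hence for $\omega\in(0,1)$ and any multiples $W$ of $D$ with $1-2W/N\to\omega$,*

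$$\lim_{L\to\infty}\limsup_{n\to\infty}\Big|\frac1{nL}\,\mathbb E\ln\big(1+A_{\mathcal C_L}(W)\big)-(\text{concave hull of }G)(\omega)\Big|=0.$$

This proves the growth rate conjecture of [1] on $(0,1)$, without the limit $w\to\infty$. The $1$ inside the logarithm keeps the expectation finite. The corollary also shows that the departure from concavity reported in [1] for the $(l,r,L)$ ensemble vanishes as $L\to\infty$.

Theorem 1 rests on the following formula.

**Theorem 3.** *For every base ensemble, $\sup_{h\ge0}|f_{\mathcal B}(h)-\phi(h)|\to0$ in probability. For all $L\ge w$ and all delay laws, with high probability*

$$\sup_{h\ge0}|f_{\mathcal C_L}(h)-\phi(h)|\le Cw/L.$$

Large windows matter for the next two results. Let $h_c=\inf\{h:\phi(h)=0\}$. By (2) this equals $\sup_{\omega<1}\widehat G(\omega)/(1-\omega)$, which is the tangent, or Maxwell, value of [1].

**Theorem 4.** *Consider an ordinary LDPC ensemble, regular or irregular, with bounded degrees, positive rate and all variable degrees at least three. For uniform coupling and $L\ge w$,*

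$$h_c-\frac{Cw}{L}\le h_{\rm it}^{(w,L)}\le h_c+\frac Cw .$$

*In particular $h_{\rm it}^{(w,L)}\to h_c$ when $L\to\infty$ and then $w\to\infty$.*

Now take a deterministic sequence, indexed by $n$, of type-preserving wirings of the nodes on $\mathbb Z$, with delays in $\{0,\dots,w-1\}$. Call it *locally uniform* if, at each position and for each radius, the empirical law of the neighborhoods of variable nodes has the same limit as in the uniformly coupled ensemble. Kinds, sockets and delays are recorded in a neighborhood. The limit is the computation tree with independent uniform delays.

**Theorem 5.** *For a base ensemble of positive rate and $\varepsilon>0$, there is a number $K$ with the following property. If $w\ge K$ and $L\ge Kw$, then every locally uniform sequence satisfies (5), for the same weights $W$, for all large $n$.*

For example, take any $(l,r)$-regular Tanner graphs whose girth tends to infinity. Give each edge an independent uniform delay and repeat the resulting wiring at every position. These time-invariant convolutional codes are almost surely locally uniform.

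We make no claim for terminated chains at $\omega\le\omega_0$. Tail-biting chains with even check degrees are covered at negative $\omega$ by symmetry, as explained at the end of Sec. V.

### D. Analogies with ferromagnetic spin systems

A *system* is a finite collection of nodes. A configuration assigns bits to each variable node and a local codeword to each check node. Its weight is $e^{-2h|x|}$, where $|x|$ counts the code bits equal to one, multiplied by factors of three forms:

- an *edge* $\frac12(1+\sigma_s\sigma_{s'})$;
- a *pin* $\frac12(1+\sigma_s)$;
- a *field* $1+y\sigma_s$, with $y\in[0,1]$.

A socket with no factor is *free*. We write $Z$ for the total weight and $\langle\cdot\rangle$ for the Gibbs average. The chain $\mathcal C_L$ is the system with variable positions $1,\dots,L$ and check positions $1,\dots,L+w-1$, in which unmatched check sockets are pinned.

The configurations form a vector space over $\mathbb F_2$. Up to a constant, the weight is a product of factors $1+t\chi$ with $t\in[0,1]$ and $\chi$ a character. The Griffiths–Kelly–Sherman inequalities [18] therefore give $\langle\chi\rangle\ge0$ and $\langle\chi\chi'\rangle\ge\langle\chi\rangle\langle\chi'\rangle$ for all characters. Inserting one more factor $1+t\chi'$ has the effect

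$$Z\mapsto Z\,(1+t\langle\chi'\rangle),\qquad \langle\chi\rangle\mapsto\langle\chi\rangle+t\,\frac{\langle\chi\chi'\rangle-\langle\chi\rangle\langle\chi'\rangle}{1+t\langle\chi'\rangle}. \tag{6}$$

We use four consequences.

**(G1)** Adding an edge, pin, field or linear constraint decreases no $\langle\chi\rangle$. Neither does raising $h$ or a field.

**(G2)** Each such addition changes $\ln Z$ by at most $\ln2$.

**(G3)** Each bit equals one with probability at most $1/2$. Thus $f_{\mathcal C}$ is nonincreasing and 1-Lipschitz. Also $0\le f_{\mathcal C}(h)\le e^{-2h}$, directly from (1).

**(G4)** A transposition in one of the random orders changes at most two factors. By (G2) and the martingale bounded-difference inequality, $\ln Z$ has variance $O(nL)$ for the random systems below.

## III. Analysis of the interpolating chain

**Proposition 6.** *For $h\ge0$, $L\ge w$ and all delay laws,*

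$$\limsup_{n\to\infty}|\mathbb Ef_{\mathcal C_L}(h)-\mathbb Ef_{\mathcal B}(h)|\le Cw/L.$$

*Proof.* The *half-open* system keeps the variable and check nodes at positions $1,\dots,L$. A socket whose partner lies at a position $\le0$ is pinned, and a socket whose partner lies beyond $L$ is free.

The chain $\mathcal C_L$ arises from this system by $O(wn)$ further linear constraints. When all delays are zero, the half-open system consists of $L$ independent copies of $\mathcal B$. By (G2) it therefore suffices to prove the following claim.

> Changing the delay law of one type $e$ from the point mass at $0$ to $\nu_e$, with the other laws fixed, changes $\mathbb E\ln Z$ of the half-open system by $O(wM_e)+o(n)$.

Fix integers $P,Q$ and put $b=\lfloor M_e/(Q+P)\rfloor$. At each position and on each side, cut the ordered sockets of type $e$ into $Q+P$ batches of size $b$, and leave the remainder free. Choose delays $k_1,\dots,k_Q$ in which each value $k$ occurs $Q\nu_e(k)+O(1)$ times.

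For $0\le t\le Q$ and $0\le p\le P$, let $\Gamma_{t,p}$ be the half-open system in which:

- batch $q\le t$ is wired with delay $k_q$;
- batches $t+1,\dots,Q$ are wired with delay $0$;
- batches $Q+1,\dots,Q+p$ are pinned, and the other batches are free.

The systems $\Gamma_{0,p}$ and $\Gamma_{Q,p}$ can be coupled with the two systems of the claim so that they differ in $O(LM_e(P+w)/Q)+o(n)$ factors. The pins serve to decorrelate the sockets; compare [19] and, for ferromagnets, [20].

Fix $t\ge1$. Let $\Gamma=\Gamma^{(p)}$ be $\Gamma_{t,p}$ with batch $t$ made free everywhere, and let $R$ be the set of these freed sockets. At position $i$ call them $s_{i,1},\dots,s_{i,b}$ on the variable side and $s'_{i,1},\dots,s'_{i,b}$ on the check side.

For $s\in R$, put $m_s=\langle\sigma_s\rangle_\Gamma$. Let $m_s+d_s$ be the same average after pinning $R\setminus\{s\}$, so that $d_s\ge0$. In this section $\pi_i$ and $\hat\pi_i$ denote the laws of $m_{s_{i,1}}$ and $m_{s'_{i,1}}$, and

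$$\epsilon_p=\sum_{i=1}^L\mathbb E\,[d_{s_{i,1}}+d_{s'_{i,1}}].$$

*Step 1: the profile is monotone.* Extend $\Gamma$ to position $L+1$ by the same rules, and then force all bits and sockets at position $1$ to be zero. By (G1), no magnetization at positions $2,\dots,L$ decreases. The result is the half-open system on $2,\dots,L+1$, which has the law of a translate of $\Gamma$. Hence, in the stochastic order,

$$\hat\pi_1\succeq\hat\pi_2\succeq\dots\succeq\hat\pi_L. \tag{7}$$

*Step 2: the response to pinning is small on average.* Let $p<P$ and $s\in R$. In $\Gamma^{(p)}$, pin $R\setminus\{s\}$ together with the first socket of batch $Q+p+1$ at the position and side of $s$. This pins exactly $b$ further sockets at each position and side.

The orders are uniform, so the resulting system with marked socket $s$ has the same law as $\Gamma^{(p+1)}$ with marked socket $s$. By (G1), $\mathbb Ed_s$ is at most the increase of $\mathbb Em_s$ from $p$ to $p+1$. Since $m_s\in[0,1]$,

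$$\sum_{p<P}\epsilon_p\le2L. \tag{8}$$

*Step 3: the cost of wiring a batch.* Let $\Gamma'$ be obtained from $\Gamma$ by adding edges or fields on $R\setminus\{s\}$. Pinning $R\setminus\{s\}$ makes all these factors constant, so (G1) gives

$$m_s\le\langle\sigma_s\rangle_{\Gamma'}\le m_s+d_s. \tag{9}$$

Suppose that the added factors also avoid $s'\in R$. By (6), pinning $s'$ raises $\langle\sigma_s\rangle_{\Gamma'}$ by at least half the covariance of $\sigma_s$ and $\sigma_{s'}$. By (9) it raises it by at most $d_s$. Therefore

$$0\le\langle\sigma_s\sigma_{s'}\rangle_{\Gamma'}-m_sm_{s'}\le3d_s+d_{s'}.$$

Now wire batch $t$ with delay $k$. Add its edges one at a time, and then the $kb$ pins at the left end. If $Z_k$ is the resulting partition function, (6) gives

$$\frac1b\,\mathbb E\ln\frac{Z_k}{Z(\Gamma)}=\sum_{i=1}^{L-k}\mathbb E\ln\frac{1+m_{s_{i,1}}m_{s'_{i+k,1}}}2+O(\epsilon_p+k). \tag{10}$$

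*Step 4: the two ends of an edge are nearly independent.* For $y\in[0,1]$ put

$$U_i(y)=\frac1b\sum_{a=1}^b\ln(1+y\,m_{s_{i,a}}),\qquad Y_i(y)=\frac1b\ln\Big\langle\prod_{a=1}^b(1+y\,\sigma_{s_{i,a}})\Big\rangle_\Gamma .$$

Adding the fields one at a time and using (9), we get $0\le Y_i(y)-U_i(y)\le b^{-1}\sum_ad_{s_{i,a}}$ for all $y$.

The variable $bY_i(y)$ is a difference of two log partition functions, so $\operatorname{Var}Y_i(y)\to0$ by (G4). The derivative of $Y_i$ is an average of terms $m/(1+ym)$ with $m\in[0,1]$, so $Y_i$ is 1-Lipschitz. A finite grid then gives $\mathbb E\sup_y|Y_i-\mathbb EY_i|\to0$. Hence

$$\mathbb E\sup_y|U_i(y)-\mathbb EU_i(y)|\le2\,\mathbb Ed_{s_{i,1}}+o(1).$$

Permuting $s_{i,1},\dots,s_{i,b}$ leaves $\Gamma$ unchanged. Thus

$$\mathbb E\ln(1+m_{s_{i,1}}m_{s'_{j,1}})=\mathbb E\,U_i(m_{s'_{j,1}})=I_{i,j}+O(\mathbb Ed_{s_{i,1}})+o(1), \tag{11}$$

where $I_{i,j}=\iint\ln(1+zy)\,\pi_i(dz)\,\hat\pi_j(dy)$.

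*Step 5: telescoping.* Let $\hat\mu_j$ be the mean of $\hat\pi_j$. The function $y\mapsto\ln(1+zy)$ is 1-Lipschitz, so (7) gives

$$\sum_{i=1}^{L-k}|I_{i,i}-I_{i,i+k}|\le\sum_{i=1}^{L-k}(\hat\mu_i-\hat\mu_{i+k})\le k .$$

Apply (10) and (11) with $k=k_t$ and with $k=0$, and subtract. This yields

$$|\mathbb E\ln Z(\Gamma_{t,p})-\mathbb E\ln Z(\Gamma_{t-1,p})|\le Cb\,(w+\epsilon_p)+o(n).$$

Average over $p<P$ using (8), and sum over $t$. The two systems of the claim then differ in $\mathbb E\ln Z$ by at most

$$CM_e\Big(w+\frac LP+\frac{L(P+w)}Q\Big)+o(n).$$

Let $n\to\infty$, then $Q\to\infty$, then $P\to\infty$. ∎

## IV. Analysis of the replica equations

Order vectors of laws by stochastic domination in each component. By (G1), $T_h$ and $\widehat T$ are nondecreasing, $T_h$ is nondecreasing in $h$, and $u_h$ is nonincreasing in $\hat\pi$. Also $0\le u_h\le\frac12$. Iteration from $\mathbf 0$ converges to a fixed point, and the fixed points form a compact set, so the maximum in (2) exists. We extend $B$ bilinearly to signed measures.

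**Lemma 7.** *(a) Let $\pi\preceq\pi'$ and $\hat\pi\preceq\hat\pi'$. Let $a_e$ and $\hat a_e$ be the corresponding increases of the means in component $e$. Then*

$$0\le B(\pi'-\pi,\hat\pi'-\hat\pi)\le\sum_e\kappa_ea_e\hat a_e.$$

*(b) If $\hat\pi$ and $\hat\pi'$ are comparable, then $V_h(\hat\pi')-V_h(\hat\pi)\ge B(T_h\hat\pi,\hat\pi'-\hat\pi)$. If $\pi$ and $\pi'$ are comparable, then $\widehat V(\pi')-\widehat V(\pi)\ge B(\pi'-\pi,\widehat T\pi)$.*

*Proof.* (a) We have $\ln(1+zy)=\int_0^z\!\int_0^y(1+st)^{-2}\,dt\,ds$. So each component is the integral of $(1+st)^{-2}\in[0,1]$ against a product of two nonnegative differences of tail functions. These differences have integrals $a_e$ and $\hat a_e$.

(b) If $z_s$ is the outgoing message on $s$, then $Z_a(y)=(1+y_sz_s)\,Z_a(y)|_{y_s=0}$. Along $\hat\pi_\tau=\hat\pi+\tau(\hat\pi'-\hat\pi)$ this gives

$$\frac d{d\tau}V_h(\hat\pi_\tau)=B(T_h\hat\pi_\tau,\hat\pi'-\hat\pi).$$

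The differences $T_h\hat\pi_\tau-T_h\hat\pi$ and $\hat\pi'-\hat\pi$ have the same direction in the order. Apply (a) and integrate. The check side is identical. ∎

**Lemma 8.** *If $(\pi,\hat\pi)$ is a fixed point at $h$, then for every $h'\ge0$*

$$\phi(h')\ge\Phi_h(\pi,\hat\pi)-2u_h(\hat\pi)\,(h'-h). \tag{12}$$

*The function $\phi$ is convex, nonincreasing and 1-Lipschitz, and $0\le\phi(h)\le Ce^{-2h}$.*

*Proof.* Starting from $(\pi,\hat\pi)$, alternately replace $\pi$ by $T_{h'}\hat\pi$ and $\hat\pi$ by $\widehat T\pi$. The first new value is comparable with $\pi=T_h\hat\pi$. The sequence is therefore monotone, and it converges to a fixed point at $h'$. By Lemma 7(b), no replacement decreases $\Phi_{h'}$. Hence $\phi(h')\ge\Phi_{h'}(\pi,\hat\pi)$, and (12) follows because $V_h$ is convex in $h$.

Applied to maximizers, (12) shows that $\phi$ has at each point a supporting line with slope in $[-1,0]$.

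At a variable node, the nonzero configurations have total weight $O(e^{-2h})$ relative to the zero configuration. So at a fixed point $V_h(\hat\pi)=B(\mathbf 1,\hat\pi)+O(e^{-2h})$, and $\pi$ is supported within $O(e^{-2h})$ of $1$. Since $\widehat V(\mathbf 1)=\kappa\ln2$, we get $\Phi_h=O(e^{-2h})$. Finally $\phi\ge0$, because $\phi$ decreases to $0$. ∎

Fix $h$ and a maximizing fixed point $(\pi^*,\hat\pi^*)$. The *one-sided iteration* holds $\pi_i=\pi^*$ for $i\le0$ and updates $\pi_i$ by (4) for all $i\ge1$.

Start it from $\pi_i=\mathbf 0$ for $i\ge1$. The iterates increase, and each is nonincreasing in $i\in\mathbb Z$. They converge to a nonincreasing profile that satisfies $\pi_i=T_h\beta_i$ for $i\ge1$. As $i\to+\infty$, this profile tends to a fixed point $(\pi^-,\hat\pi^-)$.

Starting from $\mathbf 1$ gives in the same way a nondecreasing profile and a fixed point $(\pi^+,\hat\pi^+)$.

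**Lemma 9.** $\Phi_h(\pi^\pm,\hat\pi^\pm)\ge\phi(h)-\kappa/w$.

*Proof.* Take either limiting profile and write $\Delta x_i=x_{i+1}-x_i$. The difference $T_h\beta_i-\pi_i$ is zero for $i\ge1$. For $i\le0$ it has the same direction as $\Delta\beta_i$. Lemma 7 therefore gives

$$V_h(\beta_{i+1})-V_h(\beta_i)\ge B(\pi_i,\Delta\beta_i),\qquad \widehat V(\alpha_{j+1})-\widehat V(\alpha_j)\ge B(\Delta\alpha_j,\hat\pi_j).$$

Sum over $\mathbb Z$; all series converge absolutely because the profiles are monotone. Between $-\infty$ and $+\infty$, the increment of $V_h+\widehat V$ is at least

$$S=\frac1w\sum_{k=0}^{w-1}\sum_i\big[B(\pi_i,\Delta\hat\pi_{i+k})+B(\Delta\pi_i,\hat\pi_{i+k})\big].$$

Telescoping $B(\pi_i,\hat\pi_{i+k})$ in $i$ and averaging over $k$ shows that the increment of $B$ equals

$$S+\frac1w\sum_{k=0}^{w-1}\sum_iB(\Delta\pi_i,\Delta\hat\pi_{i+k}).$$

Each sequence of means has total variation at most $1$. By Lemma 7(a), the last term is at most $\kappa/w$. ∎

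Put $u^\pm(h)=u_h(\hat\pi^\pm)$. Lemmas 8 and 9 give, for all $h,h'\ge0$,

$$\phi(h')\ge\phi(h)-\kappa/w-2u^\pm(h)\,(h'-h). \tag{13}$$

**Proposition 10.** *Let $L\ge w\ge2$ and $h\ge0$. Every locally uniform sequence satisfies*

$$\limsup_{n\to\infty}|f_{\mathcal C_L}(h)-\phi(h)|\le C\Big(\sqrt{\frac{\ln w}w}+\frac wL\Big).$$

*The same bound holds for $\mathbb Ef_{\mathcal C_L}(h)$ in the uniformly coupled ensemble.*

*Proof.* Write $f=f_{\mathcal C_L}$. Let $f^0$ be $N^{-1}\ln Z$ for the same system with its $O(wn)$ unmatched check sockets free instead of pinned. Then $0\le f^0-f\le Cw/L$ by (G2). In the random case, take expectations throughout.

The mean weight per bit in $\mathcal C_L$ is $-\frac12f'(h)$. Delete the edges that leave a tree neighborhood of a variable node. By (G1), this can only raise the mean weight of that node.

On the tree this weight is computed by message passing. As $n\to\infty$, the message laws are those obtained by iterating (4) from $\mathbf 0$, with $\pi_i=\mathbf 1$ outside $[1,L]$. These iterates dominate the one-sided iterates from $\mathbf 0$, whose limit satisfies $\beta_i\succeq\hat\pi^-$. Letting the depth tend to infinity, we get

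$$\limsup_n\,[-f'(h)]\le2u^-(h).$$

For $f^0$, pin the boundary of the neighborhood instead. The message laws now iterate (4) from $\mathbf 1$, with $\pi_i=\mathbf 0$ outside $[1,L]$. They are dominated by the one-sided iterates from $\mathbf 1$, whose limit satisfies $\beta_i\preceq\hat\pi^+$. Hence

$$\liminf_n\,[-(f^0)'(h)]\ge2u^+(h).$$

Let $\eta>0$. By (13), for $s\ge\eta$ and for $s\ge0$ respectively,

$$2u^-(s)\le\frac{\phi(s-\eta)-\phi(s)+\kappa/w}\eta,\qquad 2u^+(s)\ge\frac{\phi(s)-\phi(s+\eta)-\kappa/w}\eta .$$

Integrate the first bound over $[h+\eta,h+\eta+\ln w]$ and the second over $[h,h+\ln w]$. The derivatives of $f$ and $f^0$ are bounded, so Fatou's lemma applies. Together with (G3), Lemma 8 and $f^0\ge0$, it gives

$$\limsup_nf(h)\le\phi(h)+\eta+\frac{\kappa\ln w}{w\eta}+\frac1{w^2},$$

$$\liminf_nf^0(h)\ge\phi(h)-\eta-\frac{\kappa\ln w}{w\eta}-\frac C{w^2}.$$

Take $\eta=\sqrt{(\ln w)/w}$. ∎

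*Proof of Theorem 3.* Combine Propositions 6 and 10 for uniform coupling, and let $L\to\infty$ and then $w\to\infty$. Since $\mathbb Ef_{\mathcal B}(h)$ depends on neither parameter, it converges to $\phi(h)$.

Now apply Proposition 6 with an arbitrary window and arbitrary delay laws. It gives $\limsup_n|\mathbb Ef_{\mathcal C_L}(h)-\phi(h)|\le Cw/L$.

By (G4) the expectations can be removed. All functions involved are 1-Lipschitz and $O(e^{-2h})$, so a finite grid makes the estimates uniform in $h$. ∎

The same grid argument makes Proposition 10 uniform in $h$.

## V. Analysis of the weight spectrum

Assume that $\phi(0)>0$. Put

$$g(\delta)=\widehat G(1-2\delta)=\inf_{h\ge0}[\phi(h)+2h\delta],\qquad \delta_*=\frac{1-\omega_0}2 .$$

By Lemma 8, $g$ is concave and continuous on $[0,\infty)$, and $g(0)=0$. It is strictly increasing on $[0,\delta_*]$ and equals $\phi(0)$ afterwards.

If a code $\mathcal C$ of length $N$ satisfies $\sup_h|f_{\mathcal C}-\phi|\le\eta$, we call it *$\eta$-close*. For such a code, (1) gives

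$$\ln A_{\mathcal C}(W)\le N\,(g(W/N)+\eta). \tag{14}$$

*Proof of Theorem 1(a).* Let $g_n$ be the concave hull of the points $(W/n,\,n^{-1}\ln A_{\mathcal B}(W))$, and put $\tilde g_n(\delta)=\max_{\delta'\le\delta}g_n(\delta')$. The sum in (1), grouped by weight, has at most $n+1$ terms. Legendre duality therefore gives

$$\tilde g_n(\delta)=\inf_{h\ge0}[f_{\mathcal B}(h)+2h\delta]+o(1).$$

By Theorem 3 this tends to $g(\delta)$ in probability. If $\delta<\delta_*$, then with high probability $\tilde g_n(\delta)<\tilde g_n(\delta_*)$. In that case $\delta$ lies to the left of the maximizers of $g_n$, so $g_n(\delta)=\tilde g_n(\delta)$. ∎

For part (b) we need two published results.

**Delsarte's bound [21].** A binary linear code of length $m$ with $s$ distinct nonzero weights has at most $\sum_{i\le s}\binom mi$ words.

**Lev's theorem [22].** Let $S_1,\dots,S_k\subseteq\{0,\dots,m\}$ each have at least $q\ge3$ elements. Suppose that none lies in an arithmetic progression of difference greater than one. If $k\ge2\lceil(m-1)/(q-2)\rceil$, then $S_1+\dots+S_k$ contains at least $k(q-1)$ consecutive integers.

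*Proof of Theorems 1(b) and 5.* Define $c\in(0,\frac12)$ by $H_2(c)=\phi(0)/2$, and put $D=\operatorname{lcm}(1,\dots,\lfloor1/c\rfloor)$. Given $\varepsilon$, choose the following constants in order.

1. Choose $\theta>0$ small in terms of $\varepsilon$.
2. Choose $\eta\in(0,\min\{\theta,\phi(0)/2\}]$ so that, for $0\le\delta'\le\delta\le\delta_*$, the inequality $g(\delta')\ge g(\delta)-4\eta$ implies $\delta'\ge\delta-c^2\theta/2$. This is possible because $g$ has a continuous inverse on $[0,\delta_*]$.
3. Choose an integer $\lambda\ge1/\theta$ so large that a chain with at least $\lambda w$ positions is $\eta$-close with high probability, by Theorem 3. For Theorem 5 use Proposition 10 instead; this also requires $w$ to be large, and the conclusion then holds for all large $n$.
4. Choose $K$ large in terms of all these constants.

Let $L\ge Kw$. The upper bound in (5) is (14).

For the lower bound, put $\ell=\lambda w$ and $m=n\ell$. Place $J=\lfloor L/(\ell+w)\rfloor$ segments of $\ell$ positions in the chain, each followed by $w$ positions set to zero. No check meets two segments, so $\mathcal C_L$ contains the direct sum of the segment codes. Each segment code is itself a chain with $\ell$ positions, and we may assume that all of them are $\eta$-close.

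We use $J_1=\lceil\theta J\rceil$ segments to adjust the weight. The other $J_2=J-J_1$ segments supply the entropy. They contain $N_2=J_2m\ge(1-3\theta)N$ bits.

*The adjusting segments.* Each has at least $e^{m\phi(0)/2}=e^{mH_2(c)}$ words. By Delsarte's bound it has at least $cm$ distinct nonzero weights. Their greatest common divisor $d$ is therefore at most $1/c$, and so $d$ divides $D$.

At least $cJ_1$ of these segments share the same $d$. Divide their weight sets by $d$. The resulting sets contain $0$ and have greatest common divisor one, so Lev's theorem applies when $K$ is large.

It follows that there is an integer $I\in[0,2\theta N]$ such that every multiple of $D$ in

$$[\,I,\ I+\tfrac12c^2\theta N_2\,] \tag{15}$$

is the weight of a codeword supported on the adjusting segments.

*The other segments.* Let $W$ be a multiple of $D$ with $W/N\in[\varepsilon/2,\ \delta_*-\varepsilon/2]$. Put $\delta=(W-I)/N_2$. Then $\delta=W/N+O(\theta)$, so $\delta\in[0,\delta_*]$.

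Let $A_j$ be the spectrum of segment $j$. Consider the linear program that chooses a probability law on the weights occurring in each of the $J_2$ segments. It maximizes the expected sum of the $\ln A_j$, subject to an expected total weight of at most $\delta N_2$. By duality its value is

$$\inf_{h\ge0}\Big\{2h\delta N_2+\sum_j\max_{W'}\,[\ln A_j(W')-2hW']\Big\}\ \ge\ N_2\,(g(\delta)-2\eta)$$

for large $n$. Here we used that each maximum is at least $m(\phi(h)-\eta)-\ln(m+1)$.

Apart from nonnegativity, the program has $J_2+1$ constraints. At an optimal vertex, all but at most one of the laws are therefore point masses. Assign weight zero to the exceptional segment.

Any $D$ integers have a nonempty subfamily whose sum is divisible by $D$. Setting such subfamilies aside repeatedly leaves at most $D-1$ segments. Assign weight zero to these as well. The total weight $W_2\le\delta N_2$ is now a multiple of $D$.

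These changes lower the objective by at most $Dm\ln2$, which is at most $\eta N_2$ for large $K$. We thus have at least $\exp[N_2(g(\delta)-3\eta)]$ codewords of weight exactly $W_2$ on the $J_2$ segments.

*Completion.* The direct sum of these segments is $\eta$-close. So (14) gives $g(W_2/N_2)\ge g(\delta)-4\eta$, and by the choice of $\eta$ we have $W_2\ge(\delta-c^2\theta/2)N_2$.

Hence $W-W_2$ is a multiple of $D$ in the interval (15). Adding one fixed word of that weight on the adjusting segments yields

$$\ln A_{\mathcal C_L}(W)\ge N_2\,(g(\delta)-3\eta)\ge N\,(g(W/N)-\varepsilon).$$

The last step uses the uniform continuity of $g$ and the smallness of $\theta$. ∎

*Tail-biting chains.* Theorem 1(b) also holds when positions are taken modulo $L$. Setting $w$ consecutive positions to zero gives a copy of $\mathcal C_{L-w}$ and changes $\ln Z$ by at most $wn\ln2$. This gives the upper bound, and the construction with segments is unchanged. For ordinary LDPC codes with even check degrees, the all-one word belongs to the tail-biting code. Then $A(W)=A(N-W)$, and the result extends by reflection to negative $\omega$.

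## VI. Analysis of the regular ensembles and of the threshold

*Proof of Corollary 2.* For the regular base ensemble,

$$\mathbb EA_{\mathcal B}(W)=\binom nW\binom{nl}{lW}^{-1}\operatorname{coeff}\big[p(x)^{nl/r},x^{lW}\big].$$

For the base of the $(l,r,L)$ ensemble, the same expression with $\binom nW^l$ in place of $\binom{nl}{lW}$ is an upper bound. In both cases $\mathbb EA_{\mathcal B}(W)\le e^{nG(\omega)+O(\ln n)}$.

By (G3) and Markov's inequality, the words of weight at most $n/2$ carry at least a fraction $1/(n+1)$ of the sum in (1). Jensen's inequality and Theorem 3 now give

$$\phi(h)\le\max_{\omega\in[0,1]}[G(\omega)-h(1-\omega)]. \tag{16}$$

For $\omega\in[0,1)$, the infimum in (3) is attained at $x=(1-z)/(1+z)$, where $z\in[0,1)$ solves $\omega=(z+z^{r-1})/(1+z^r)$. Put

$$y=z^{r-1},\qquad h(\omega)=\tanh^{-1}z-(l-1)\tanh^{-1}y.$$

Substitution gives the standard identities recalled in [1, Sec. II-A]. They are $G'(\omega)=-h(\omega)$ and, at $h=h(\omega)$,

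$$G(\omega)-h(1-\omega)=\frac lr\ln\frac{1+z^r}2+\ln\big[(1+y)^l+e^{-2h}(1-y)^l\big]-l\ln(1+zy).$$

For either base ensemble, the right side is $\Phi_h$ at the fixed point formed by the point masses at $z$ and $y$.

A maximizer in (16) either equals $1$ or satisfies $h(\omega)=h$. This includes a maximizer at $0$, which forces $h=0=h(0)$. The point $\omega=1$ corresponds to the fixed point $(\mathbf 1,\mathbf 1)$, whose value is $0$. So the maximum is always the value of a fixed point, and (16) is an equality.

It remains to show that $0$ is the unique maximizer of $G$ on $[0,1]$. With $a=\tanh^{-1}z$,

$$\frac{dh}{da}=1-\frac{(l-1)(r-1)}{\sum_{j=0}^{r-2}z^{\,2j-r+2}}.$$

This decreases strictly from $1$ as $z$ runs over $(0,1)$. So $h(\omega)$ is first positive and then possibly negative. Hence $G$ first decreases strictly, and then possibly increases to $G(1)=0<G(0)=(1-l/r)\ln2$.

It follows that $\omega_0=0$ and that (2) is the concave hull of $G$ on $[0,1]$. The limit in the corollary follows from Theorem 1(b), because $N^{-1}\ln(1+A_{\mathcal C_L}(W))$ is bounded. ∎

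*Proof of Theorem 4.* Let $l$ and $r$ now be the largest variable and check degrees. We first show that every fixed point other than $(\mathbf 1,\mathbf 1)$, at any $h\ge0$, satisfies

$$u_h(\hat\pi)\ge\gamma:=\tfrac12(4r)^{-l}. \tag{17}$$

Put $\xi=\mathbb E_\pi(1-z)$ and $\hat\xi=\mathbb E_{\hat\pi}(1-y)$. The check rule $y=\prod_jz_j$ gives $\hat\xi\le r\xi$. The variable rule is

$$\frac{1-z}{1+z}=e^{-2h}\prod_j\frac{1-y_j}{1+y_j},$$

and the product has at least two factors. Therefore $\xi\le2e^{-2h}\hat\xi^2$.

At a nontrivial fixed point $\hat\xi>0$, and so $e^{-2h}\hat\xi\ge1/(2r)$. The odds that a bit equals one are given by the same formula with the product over all its sockets, and they are at most $1$. Hence $u_h\ge\frac12e^{-2h}(\hat\xi/2)^l\ge\gamma$.

Wherever $\phi>0$, the maximizing fixed point is nontrivial. By (12) and (17), $h_c$ is finite and

$$\phi(h)\ge2\gamma\,(h_c-h). \tag{18}$$

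*Upper bound.* Let $h>h_c+\kappa/(2\gamma w)$. Taking $h'=h_c$ in (13) gives $u^-(h)<\gamma$, so $\pi^-=\mathbf 1$ by (17). The one-sided iteration from $\mathbf 0$ therefore converges to $\mathbf 1$ at every position. Every solution of the equations of $\mathcal C_L$ dominates all these iterates, and so it is trivial.

*Lower bound.* Suppose that only the trivial solution exists at some $h\ge0$. Then the iteration of the equations of $\mathcal C_L$ from $\mathbf 0$ converges to it. By monotonicity the same holds at every field $s\ge h$.

The tree comparison in the proof of Proposition 10 gives $\mathbb Ef'_{\mathcal C_L}(s)\to0$ for all $s\ge h$. By (G3), $\mathbb Ef_{\mathcal C_L}(h)\to0$. Theorem 3 then gives $\phi(h)\le Cw/L$, and (18) gives $h\ge h_c-Cw/(2\gamma L)$. Nontrivial solutions therefore exist at all smaller nonnegative fields. ∎
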